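# On the Score Outer Product in Nonlinear Recovery with Generative Models: Gaussian and Student Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a unit vector in the range of a generative model from single index measurements whose link satisfies $\mathbb Ef''>0$, as in phase retrieval. Wei, Yang and Wang (2019) analyzed the response-weighted outer product of the score $S=-\nabla\log p$ of the design density $p$. This matrix omits the term $\nabla S$ of the second-order Stein identity, and we ask for which designs the omission is harmless. Throughout, the dimension is at least two and $p$ is positive and continuous with a subgaussian score.

If $p$ has finite variance or is real analytic, the outer product estimator is consistent for all signals, generators and such links exactly when $p$ is a spherical Gaussian or a spherical Student $t$ density. If $p$ has an exponential moment and is not a spherical Gaussian, then almost every signal is missed for some link and generator. The weaker property that the signal is always an eigenvector holds exactly when $\sqrt p$ solves an equation which, in the plane, is the steady Euler equation of an ideal fluid. This forces spherical symmetry for analytic designs, but not for smooth ones.

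## 1. Introduction

Let $G$ be a Lipschitz map from a closed ball $\mathbb B^k(r)\subset\mathbb R^k$ to $\mathbb R^d$, and let $\beta=G(\theta^*)$ be a unit vector. We observe i.i.d. copies $(x_i,y_i)_{i=1}^m$ of a pair satisfying
$$\mathbb E[y\mid x]=f(\langle x,\beta\rangle),\tag{1}$$
where the link $f$ is unknown and $x$ has a known density $p$ with score $S=-\nabla p/p$. Under regularity conditions, the second-order Stein identity reads
$$\mathbb E\big[y\,(SS^{\top}-\nabla S)\big]=\mathbb E\big[f''(\langle x,\beta\rangle)\big]\,\beta\beta^{\top}.\tag{2}$$

The second-order analysis in (Wei et al., 2019, Sections 8.2 and 10) is carried out for a quadratic form that involves only $S$. The corresponding estimator is
$$\widehat\beta\in\operatorname*{argmax}_{t\in T}\ \frac1m\sum_{i=1}^m\tilde y_i\,\langle S(x_i),t\rangle^2,\qquad T=G(\mathbb B^k(r))\cap\mathcal S^{d-1},\tag{3}$$
where $\tilde y_i=\operatorname{sign}(y_i)\min(|y_i|,\tau_m)$ and $\tau_m\to\infty$. It needs no second derivative of $p$, and its fluctuations can be controlled when the score is subgaussian, even if $x$ is heavy-tailed. For a standard Gaussian design $\nabla S=I$, so the missing term is constant on the sphere. Our question is: *for which designs does (3) find the signal?*

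A subgaussian score is not enough. Take the Laplace design $p\propto e^{-\|x\|_1}$, whose score is $\operatorname{sign}(x)$. Let $y=\langle x,\beta\rangle^2$, let $T$ be the unit circle of the first two coordinates, and let $\beta=e_1\cos\phi+e_2\sin\phi$ with $0<\phi<\pi/2$. The relevant block of $\mathbb E[ySS^\top]$ is
$$\begin{pmatrix}2&\sin2\phi\\ \sin2\phi&2\end{pmatrix},$$
so $\widehat\beta$ converges to $\pm(e_1+e_2)/\sqrt2$ whatever $\phi$ is.

We prove the following for $d\ge2$ and positive continuous densities with a subgaussian score.

- Among designs that have finite variance or are real analytic, (3) is consistent for all signals, generators and links with $\mathbb Ef''>0$ exactly for the spherical Gaussian and spherical Student laws (Theorem 3.1).
- A design with an exponential moment is either a spherical Gaussian or loses this guarantee at almost every signal (Theorem 3.2).
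- The signal is always an eigenvector of $\mathbb E[ySS^\top]$ exactly when $\sqrt p$ solves a steady Euler type equation (Theorem 4.1). The analytic designs with this property are the spherically symmetric ones (Theorem 4.2).

These results concern the population maximizer in (3). They do not affect the concentration bounds or the first-order estimator of (Wei et al., 2019).

### 1.1. Related works

**Second-order methods.** For Gaussian designs, the matrix in (2) underlies principal Hessian directions (Li, 1992) and misspecified phase retrieval (Neykov et al., 2020). Liu et al. (2022) combine it with the generative priors of (Bora et al., 2017). For other designs, Janzamin et al. (2014) and Yang et al. (2017) use the full identity (2), and Chen & Liu (2024) give efficient Stein-type algorithms with generative priors. Joshi et al. (2025) treat spherical designs through spherical harmonics. These works give sufficient conditions for recovery. The closest converse we know is the characterization of spherical laws by linear conditional means (Eaton, 1986), which concerns $\mathbb E[yx]$. We know of no earlier characterization for $\mathbb E[ySS^\top]$.

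**Steady Euler flows.** The vanishing of the tangential momentum flux of a steady flow through hyperplanes appears in (Nadirashvili & Vlăduţ, 2017; Sharafutdinov, 2018). Theorem 4.1 is a statistical reading of that relation.

Ruiz (2023) and De Regibus et al. (2025) prove radial symmetry of planar flows under hypotheses on the stagnation set. Elgindi et al. (2024) show that analytic flows in bounded simply connected planar domains are radial or solve a semilinear equation. We need a symmetry statement in the whole space, in every dimension, with no hypothesis on critical points (Lemma 5.5). Its proof is an infinitesimal form of the continuous Steiner symmetrization of (Brock, 2000). We run it at bounded speed, as in (Carrillo et al., 2019), and continue the nonlinearity analytically, as in (Elgindi et al., 2024).

### 1.2. Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $B^\circ=B-(\operatorname{tr}B/d)I$ for the traceless part of a matrix. We put $a\wedge b=ab^\top-ba^\top$ and $\widehat g(\xi)=\int e^{i\langle x,\xi\rangle}g(x)\,dx$. A *simple top eigenvector* of a symmetric matrix spans the eigenspace of its largest eigenvalue. "Analytic" means real analytic.

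## 2. Problem formulation

**Assumption 2.1.** We have $d\ge2$. The density $p$ is positive, continuous and weakly differentiable. For some $\sigma$ and all unit vectors $v$, $\mathbb E\exp(\langle S(x),v\rangle^2/\sigma^2)\le2$.

Since $|\nabla p^{1/q}|^q=q^{-q}p|S|^q$, we have $p^{1/q}\in W^{1,q}(\mathbb R^d)$ for all $1\le q<\infty$. Hence $p\in W^{1,q}_{\rm loc}$ for all such $q$, and Morrey's inequality shows that $p\to0$ at infinity. Put
$$\psi=\sqrt p,\qquad A=p\,SS^\top=\frac{\nabla p\nabla p^\top}{p}=4\nabla\psi\nabla\psi^\top\in L^1(\mathbb R^d).$$

In (1) we require $\mathbb Ey^2<\infty$ and $f\in C^2$, with $f,f',f''$ square integrable under the law of $\langle x,\beta\rangle$. Define
$$\lambda(f,\beta)=\mathbb Ef''(\langle x,\beta\rangle),\qquad M(f,\beta)=\mathbb E[ySS^\top]=\int f(\langle x,\beta\rangle)A(x)\,dx.$$
A link is *second-order* if $\lambda(f,\beta)>0$. It is *trigonometric* if it is a finite real combination of functions $\cos\omega u$ and $\sin\omega u$ with $\omega\in\mathbb R$.

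**Definition 2.1.** The design *recovers* $\beta$ if $\min_\pm|\widehat\beta\pm\beta|\to0$ in probability for every model (1) with a second-order link and every generator with $\beta\in T$. The design is *unbiased* if $\beta$ is an eigenvector of $M(f,\beta)$ for every unit vector $\beta$ and every link $f$.

By dominated convergence and the law of large numbers, the empirical matrix in (3) converges in probability to $M(f,\beta)$. Thus $\widehat\beta$ is consistent whenever $\beta$ is a simple top eigenvector of $M(f,\beta)$.

## 3. Designs that recover the signal

The *spherical Gaussian* and *spherical Student* densities are
$$p(x)\propto e^{-|x-\mu|^2/(2a^2)}\qquad\text{and}\qquad p(x)\propto\big(a^2+|x-\mu|^2\big)^{-(\nu+d)/2},\tag{4}$$
with $\mu\in\mathbb R^d$ and $a,\nu>0$. All are analytic and satisfy Assumption 2.1, since Student scores are bounded. The case $\nu=1$ is the multivariate Cauchy law.

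**Theorem 3.1.** *Under Assumption 2.1, suppose that $\mathbb E|x|^2<\infty$ or that $p$ is analytic. Then the design recovers every $\beta\in\mathcal S^{d-1}$ if and only if $p$ is one of the densities (4). For these densities,*
$$M(f,\beta)^\circ=c\,\lambda(f,\beta)\,(\beta\beta^\top)^\circ,\tag{5}$$
*with $c=1$ in the Gaussian case and $c=(\nu+d)/(\nu+d+2)$ in the Student case.*

In the finite variance case, no second derivative of $p$ is assumed. Consistency itself forces $p$ to be analytic.

For light-tailed designs, including all log-concave ones satisfying Assumption 2.1, failure is not confined to special signals.

**Theorem 3.2.** *Under Assumption 2.1, suppose that $\mathbb Ee^{\kappa|x|}<\infty$ for some $\kappa>0$ and that $p$ is not a spherical Gaussian. Then for almost every $\beta\in\mathcal S^{d-1}$ there are a trigonometric second-order link and a linear generator with $k=2$ and $\beta\in T$ for which (3) is inconsistent, even with noiseless responses. For almost every $\beta$ with positive entries, the generator can instead be a one-layer ReLU network with $k=2$ and no offsets.*

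## 4. Unbiased designs

One might hope to rescue (3) by replacing $\mathbb Ef''>0$ with another condition on the link. This cannot help for a link at which $\beta$ is not even a critical point of the population objective on the sphere. The next two theorems describe the designs for which that never happens.

**Theorem 4.1.** *Under Assumption 2.1, the design is unbiased if and only if the distribution $\operatorname{div}(\nabla\psi\nabla\psi^\top)$ is a gradient, or equivalently,*
$$\xi\wedge\widehat A(\xi)\xi=0\quad\text{for all }\xi\in\mathbb R^d.\tag{6}$$
*For $p\in C^3$ this is the equation*
$$\nabla\Delta\psi\wedge\nabla\psi=0.\tag{7}$$
*For $d=2$ it says that $V=(-\partial_2\psi,\partial_1\psi)$ is a weak steady solution of the incompressible Euler equations.*

**Theorem 4.2.** *Consider designs satisfying Assumption 2.1.*

*(a) An analytic design is unbiased if and only if it is spherically symmetric about some point.*

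*(b) A design with independent coordinates is unbiased if and only if it is a spherical Gaussian.*

*(c) Some unbiased $C^\infty$ design is not spherically symmetric about any point.*

**Remark 4.1.** Theorems 3.1 and 4.2(a) apply to every Gaussian-smoothed design $x=z+ag$, where $g$ is standard normal, $z$ is independent of $g$, and $a>0$. No moment of $z$ is needed, because the density is analytic and the score $\mathbb E[g\mid x]/a$ is subgaussian.

## 5. Proof of main results

### 5.1. Proof of Theorems 3.1 and 3.2

Let $\mathcal R$ be the set of unit vectors $\beta$ that are simple top eigenvectors of $M(f,\beta)$ for every trigonometric second-order link $f$. The following lemmas hold under Assumption 2.1 and are proved in Section 7.

**Lemma 5.1.** *If $\beta\notin\mathcal R$, then (3) is inconsistent for some noiseless trigonometric second-order link and some linear generator with $k=2$ and $\beta\in T$. If $\beta$ has positive entries, a one-layer ReLU generator with $k=2$ and no offsets also works.*

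**Lemma 5.2.** *If $\beta\in\mathcal R$, there is a traceless symmetric matrix $N(\beta)$, with simple top eigenvector $\beta$, such that*
$$\widehat{A^\circ}(\omega\beta)=-\omega^2\,\widehat p(\omega\beta)\,N(\beta)\quad\text{for all }\omega\in\mathbb R.\tag{8}$$

**Lemma 5.3.** *If $\mathcal R=\mathcal S^{d-1}$ and $\mathbb E|x|^2<\infty$, then $|\xi|^2N(\xi/|\xi|)$ is a polynomial in $\xi$.*

**Lemma 5.4.** *Let $n(\xi)$ be a real, symmetric, traceless matrix function, positively homogeneous of degree two. Suppose that*
$$\widehat{A^\circ}=-\widehat p\,n\qquad\text{and}\qquad\xi\wedge n(\xi)\xi=0\quad\text{on }\mathbb R^d,\tag{9}$$
*and that some unit vector $\beta_0$ is a simple top eigenvector of $n(\beta_0)$. If $n$ is a polynomial or $p$ is analytic, then $p$ is one of the densities (4).*

*Proof of Theorem 3.1.* Suppose that every $\beta$ is recovered. Lemma 5.1 gives $\mathcal R=\mathcal S^{d-1}$. By Lemma 5.2, $n(\xi)=|\xi|^2N(\xi/|\xi|)$ satisfies (9) and the eigenvector condition. Either $p$ is analytic or, by Lemma 5.3, $n$ is a polynomial. Lemma 5.4 now gives (4).

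For the converse, write $p=P(|z|^2)$ with $z=x-\mu$. Then
$$A=4\frac{P'^2}{P}zz^\top,\qquad\nabla^2p=4P''zz^\top+2P'I.\tag{10}$$
The profiles in (4) satisfy $P'^2=cPP''$ with the stated $c$, so $A^\circ=c(\nabla^2p)^\circ$. Two integrations by parts give
$$\int f(\langle x,\beta\rangle)\nabla^2p\,dx=\lambda(f,\beta)\beta\beta^\top.$$
A smooth cutoff justifies them, because $f,f',f''$ and $\nabla^2p/p$ are square integrable under $p$. This proves (5). Hence $\beta$ is a simple top eigenvector whenever $\lambda(f,\beta)>0$. ∎

*Proof of Theorem 3.2.* By Lemma 5.1 it suffices to show that $\mathcal R$ is a null set. Suppose that it is not, and define the quadratic polynomial
$$n(\xi)=\tfrac12\,\mathbb E\big[\langle x,\xi\rangle^2SS^\top\big]^\circ.$$
Cauchy–Schwarz gives $\mathbb E|S|^2e^{\kappa|x|/2}<\infty$, so $\widehat A$ and $\widehat p$ are analytic. Differentiating (8) twice at $\omega=0$ gives $N(\beta)=n(\beta)$ for $\beta\in\mathcal R$.

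Both identities in (9) therefore hold on the cone over $\mathcal R$. A nonzero analytic function vanishes only on a null set, so they hold everywhere. By Lemma 5.4, $p$ is one of the densities (4). Student laws have no exponential moment, so $p$ is a spherical Gaussian, a contradiction. ∎

### 5.2. Proof of Theorems 4.1 and 4.2

This subsection does not use Section 5.1. Its main ingredient is proved in Section 8.

**Lemma 5.5.** *Let $d\ge2$ and let $\psi:\mathbb R^d\to(0,\infty)$ be an analytic solution of (7). If $\psi\to0$ at infinity and $\int|\nabla\psi|^3/\psi<\infty$, then $\psi$ is radial about some point.*

*Proof of Theorem 4.1.* Fix $\beta$, and push the finite vector measure $(I-\beta\beta^\top)A(x)\beta\,dx$ forward under $x\mapsto\langle x,\beta\rangle$. The integral of $f$ against the resulting measure is $(I-\beta\beta^\top)M(f,\beta)\beta$. This vanishes for all links exactly when the Fourier transform $(I-\beta\beta^\top)\widehat A(\omega\beta)\beta$ vanishes for all $\omega$. So unbiasedness is equivalent to (6).

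Condition (6) says that $\operatorname{div}A$ is curl-free, hence a gradient. For $p\in C^3$ we have
$$\operatorname{div}(\nabla\psi\nabla\psi^\top)=\Delta\psi\,\nabla\psi+\tfrac12\nabla|\nabla\psi|^2,$$
and taking the curl gives (7). For $d=2$ we have $\operatorname{div}V=0$ and $VV^\top=|\nabla\psi|^2I-\nabla\psi\nabla\psi^\top$. The condition thus says that $\operatorname{div}(VV^\top)+\nabla\pi=0$ for some pressure $\pi$. ∎

*Proof of Theorem 4.2.* (a) If $p$ is spherically symmetric about a point, then $M(f,\beta)$ commutes with every orthogonal map fixing $\beta$, so $\beta$ is an eigenvector. The converse follows from Theorem 4.1 and Lemma 5.5, since $\int|\nabla\psi|^3/\psi=\mathbb E|S|^3/8$.

(b) Sufficiency follows from (a). For necessity, write $p=\prod_ip_i(x_i)$, and put $a_i=p_i'^2/p_i$ and $r_i(\omega)=\widehat a_i(\omega)+\omega^2\widehat p_i(\omega)$. Then
$$\widehat A(\xi)=-\widehat p(\xi)\,\xi\xi^\top+\operatorname{diag}\Big(r_i(\xi_i)\prod_{j\ne i}\widehat p_j(\xi_j)\Big).$$
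Apply (6) to vectors with exactly two nonzero coordinates. This gives $r_i(\xi_i)\widehat p_j(\xi_j)=r_j(\xi_j)\widehat p_i(\xi_i)$. Letting $\xi_j\to0$ yields $r_i=(\int a_j)\,\widehat p_i$. Evaluating at zero shows that all $\int a_j$ equal one number $\rho>0$. Therefore $a_i-p_i''=\rho p_i$, that is, $(\log p_i)''=-\rho$ for every $i$.

(c) We use a gluing that is standard for Euler flows. Let $\psi_0>0$ be smooth, radial, constant on the unit ball, and equal to $e^{-|x|^2}$ for $|x|\ge2$. Let $\psi_1\ge0$ be a nonzero smooth bump, radial about a nonzero point and supported inside the unit ball. Normalize $\psi_0+\psi_1$ in $L^2$ to obtain $\psi$.

Near each point $\psi$ is radial about some center, so (7) holds. The Gaussian tail gives Assumption 2.1. The tail also forces any center of symmetry to be the origin, which the bump rules out. ∎

## 6. Further discussions

**Remark 6.1 (Other functions of the score).** Replacing $SS^\top$ by another function of the score does not help in general. For the Laplace design with $y=\langle x,\beta\rangle^2$, the pair $(y,S(x))$ has the same law for $\beta=e_1$ and $\beta=e_2$, because signs and magnitudes are independent. No procedure that sees $x_i$ only through $S(x_i)$ can distinguish these two signals.

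**Remark 6.2 (Centering).** Centering $y$ changes $M(f,\beta)$ by a multiple of the Fisher information $\mathbb E[SS^\top]$. If that matrix is a multiple of $I$, as it is for i.i.d. coordinates, the eigenvectors and their order do not change. For anisotropic Fisher information, centering can help: by (2), it repairs every nondegenerate Gaussian design. We have not classified the designs for which the centered estimator works.

**Remark 6.3 (The remaining case).** Theorem 3.1 leaves open the designs that have infinite variance and are not analytic. Finite variance is used only in Lemma 5.3, where it turns the nonlocal equation (8) into a differential equation.

## 7. Proof of technical lemmas in Section 5.1

### 7.1. Proof of Lemma 5.1

Choose a trigonometric second-order link $f$ and a unit vector $t_0\ne\pm\beta$ such that $Q(t)=t^\top M(f,\beta)t$ satisfies $Q(t_0)\ge Q(\beta)$. Let $\Gamma$ be the great circle through $\beta$ and $t_0$, and let $v\in\Gamma$ be orthogonal to $\beta$. Take $y=f(\langle x,\beta\rangle)$. This is bounded, so truncation is inactive for large $m$.

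Let $G(\theta)=\theta_1\beta+\theta_2v$ on $\mathbb B^2(2)$. If $\beta$ has positive entries, we may use the entrywise positive part of this map instead. In both cases, near each of $\pm\beta$ the set $T$ either coincides with $\Gamma$ or is empty.

Suppose that $\widehat\beta$ is consistent, and let $\widehat Q$ be the objective in (3). With probability tending to one, $\widehat\beta$ is a local maximizer of $\widehat Q$ on $\Gamma$. A quadratic form on a circle has the shape $a+b\cos(2\phi-2\phi_0)$, so its local maximizers are global. Since $\widehat Q\to Q$ uniformly in probability, $\beta$ maximizes $Q$ on $\Gamma$. Then $t_0$ does too, and $Q$ is constant on $\Gamma$.

For $w\in\{v,(\beta+v)/\sqrt2\}$, the variable
$$Z_w=y\big(\langle S,\beta\rangle^2-\langle S,w\rangle^2\big)$$
is therefore centered, and it has finite variance. We have $y\neq0$ almost surely, since $f$ has isolated zeros. If both variables $Z_w$ vanished almost surely, we would get $\langle S,\beta\rangle=0$ almost surely. Then $p$ would be constant along $\beta$, which is impossible. So one $Z_w$ is nondegenerate, and the central limit theorem gives
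$$\Pr\big(\widehat Q(\beta)\ge\widehat Q(w)\big)\to\tfrac12.$$
But $\widehat Q(\beta)\ge\widehat Q(w)$ whenever a maximizer of $\widehat Q$ on $\Gamma$ lies within angle $\pi/8$ of $\pm\beta$. That event has probability tending to one, a contradiction. ∎

### 7.2. Proof of Lemma 5.2

Fix $\beta\in\mathcal R$ and drop it from the notation. For small $\omega_0\neq0$, a multiple $f_0$ of $\cos\omega_0u$ has $\lambda(f_0)=1$. Put $N=M(f_0)^\circ$, which has $\beta$ as a simple top eigenvector.

Let $f$ be trigonometric with $\lambda(f)=0$. For every $\varepsilon>0$, $\beta$ is a top eigenvector of $M(\pm f+\varepsilon f_0)$. Letting $\varepsilon\to0$ shows that $\beta$ is both a top and a bottom eigenvector of $M(f)$, so $M(f)^\circ=0$.

For a general trigonometric $f$, apply this to $f-\lambda(f)f_0$ to get $M(f)^\circ=\lambda(f)N$. The choices $\cos\omega u$ and $\sin\omega u$ give (8). ∎

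### 7.3. Proof of Lemma 5.3

Let $P_R=\Pr(|x|>R)$. By convexity, $\mathbb E\exp(|S|^2/(d\sigma^2))\le2$. Jensen's inequality conditional on $\{|x|>R\}$ then gives
$$\int_{|x|>R}|A|\le d\sigma^2P_R\log(2/P_R).$$
Finite variance means $\int_0^\infty RP_R\,dR<\infty$. Hence $P_RR^2\log R\to0$ along some sequence $R\to\infty$. Since $s\log(2/s)$ is increasing for small $s$, along this sequence
$$R^2\int_{|x|>R}|A|\to0.\tag{11}$$

Put $n(\xi)=|\xi|^2N(\xi/|\xi|)$. By (8), $n=-\widehat{A^\circ}/\widehat p$ near the origin. So $n$ is continuous and $|n(\xi)|\le C|\xi|^2$.

The function $A_R(x)=R^{d+2}A^\circ(Rx)$ has Fourier transform $-n(\xi)\widehat p(\xi/R)$, which tends to $-n$ as a tempered distribution. By (11), $A_R\to0$ in $L^1(\{|x|>1\})$ along our sequence. Thus the inverse Fourier transform of $n$ vanishes outside the closed unit ball. It is homogeneous, so it is supported at the origin. Hence $n$ is a polynomial. ∎

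### 7.4. Proof of Lemma 5.4

Steps 1 and 2 show that $p$ is analytic when $n$ is a polynomial. Step 3 treats analytic $p$.

**1. Ellipticity.** The relations $\xi_i(n\xi)_j=\xi_j(n\xi)_i$ show that $n(\xi)\xi=q(\xi)\xi$ for a quadratic form $q$. Put $J=qI-n$, so that $J(\xi)\xi=0$, and let $J(\xi,\eta)$ be its polarization. The coefficients of $s$ and $s^2$ in $J(\xi+s\eta)(\xi+s\eta)=0$ give
$$2J(\xi,\eta)\xi+J(\xi)\eta=0,\qquad J(\eta)\xi+2J(\xi,\eta)\eta=0.$$
As these matrices are symmetric, we obtain the identity familiar from sectional curvature,
$$\langle J(\xi)\eta,\eta\rangle=\langle J(\eta)\xi,\xi\rangle.$$

The matrix $J(\beta_0)$ is positive semidefinite with kernel $\mathbb R\beta_0$. Suppose that $n(\eta)=0$ for some $\eta\ne0$. Then $q(\eta)=0$ and $J(\eta)=0$, so the identity gives $\eta\in\mathbb R\beta_0$. This contradicts $n(\beta_0)\ne0$. Thus $L=\sum_{i,j}n_{ij}(\partial)^2$ is elliptic of order four.

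**2. Regularity.** The first identity in (9) says that $A^\circ=n(\partial)p$. Since $n$ is traceless,
$$Lp=\sum_{i,j}n_{ij}(\partial)\Big(\frac{\partial_ip\,\partial_jp}{p}\Big).\tag{12}$$
Suppose that $p\in W^{l,q}_{\rm loc}$ for all finite $q$, which is true for $l=1$. As $p$ is locally bounded below, $A\in W^{l-1,q}_{\rm loc}$ for all finite $q$. The right side of (12) is then in $W^{l-3,q}_{\rm loc}$, and Lemma 9.1(a) gives $p\in W^{l+1,q}_{\rm loc}$. By induction $p$ is smooth.

The right side of (12) is an analytic function of $p>0$ and its derivatives up to order three. By Lemma 9.1(b), $p$ is analytic.

**3. The profile.** The identities (9) imply (6). By Theorems 4.1 and 4.2(a), $p$ is spherically symmetric about a point. A translation multiplies $\widehat A$ and $\widehat p$ by the same phase, so we may assume that $p=P(|x|^2)$.

For every orthogonal $O$ we then have $\widehat A(O\xi)=O\widehat A(\xi)O^\top$. By (9) near the origin and homogeneity, $n(O\xi)=On(\xi)O^\top$. Hence $n(\xi)=c(\xi\xi^\top)^\circ$ for a constant $c$, and the condition at $\beta_0$ gives $c>0$. So $A^\circ=c(\nabla^2p)^\circ$, and (10) gives
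$$P'^2=cPP''\quad\text{on }(0,\infty).$$

If $c=1$, then $\log P$ is affine and $p$ is Gaussian. Otherwise $P^{1-1/c}$ is affine, and it is positive on $[0,\infty)$. Since $P\to0$ at infinity, this forces $c<1$ and $P(s)\propto(a^2+s)^{-c/(1-c)}$ with $a>0$. Integrability gives $c/(1-c)>d/2$, so $p$ is a Student density. ∎

## 8. Proof of Lemma 5.5

### 8.1. Reduction to one semilinear equation

Near a point where $\nabla\psi\ne0$, we can use $\psi$ as an analytic coordinate. Equation (7) then gives $\Delta\psi=F(\psi)$ locally, with $F$ analytic.

Fix such a point $x_0$. Continue its germ $F$ analytically to a maximal interval $(t_-,t_+)\subset(0,\infty)$. Let $\Omega$ be the component of $\{t_-<\psi<t_+\}$ containing $x_0$. By the identity theorem, $\Delta\psi=F(\psi)$ on $\Omega$.

On $\partial\Omega$ we have $\psi\in\{t_-,t_+\}$. We also have $\nabla\psi=0$ there, since otherwise the local relation at a boundary point would continue $F$ past an endpoint. Hence the field $1_\Omega\nabla\psi$ is locally Lipschitz.

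This field is curl-free, being a locally bounded limit of the smooth curl-free fields $1_\Omega\,\chi(\psi)\nabla\psi$ with $\chi\in C_c^\infty(t_-,t_+)$. So it equals $\nabla w$ for some $w\in C^{1,1}_{\rm loc}(\mathbb R^d)$ with $w=\psi$ on $\Omega$. Joining a point outside $\Omega$ to a nearest point of $\overline\Omega$ shows that $w\in\{t_-,t_+\}$ off $\Omega$.

We define $v$ in two cases.

- If $\Omega$ is unbounded, then $t_-=0$ and $\Omega$ contains the exterior of a ball. Put $v=w$.
- If $\Omega$ is bounded, then $w$ equals a constant $t_\infty\in\{t_-,t_+\}$ outside a ball. Put $v=|w-t_\infty|$. Note that $w-t_\infty$ does not change sign.

In both cases $v\in C^{1,1}_{\rm loc}$, $v\ge0$, and $v\to0$ at infinity. Let $h=\max v>0$. The set $U=\{0<v<h\}$ lies in $\Omega$. On it, $v=\pm\psi+\text{const}$ with one sign and one constant, and $\Delta v=H(v)$ for a single function $H$.

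A nonnegative $C^{1,1}_{\rm loc}$ function $g$ on $\mathbb R^d$ satisfies $|\nabla g|^2\le Cg$ on compact sets. Apply this to $h-v$, and also to $v$ when $\Omega$ is bounded. When $\Omega$ is unbounded, use the integrability hypothesis on $\{v\le h/2\}$ instead. We obtain
$$\int_U\frac{|\nabla v|^3}{\min(v,h-v)}\,dx<\infty.\tag{13}$$

### 8.2. A vector field built from chords

Fix a direction, and write $x=(z,s)\in\mathbb R^{d-1}\times\mathbb R$ with $s$ along it. For $0<t<h$, the *chords* at $(z,t)$ are the components $(a,b)$ of $\{s:v(z,s)>t\}$. There are finitely many, because $\psi$ is analytic and nonconstant on every line.

Let $\Phi=(2\nabla_zv,|\nabla v|^2)\in\mathbb R^{d-1}\times\mathbb R$ and $\vartheta=\arctan$. Define
$$W(z,t)=\sum_{\text{chords }(a,b)}\vartheta(a+b)\,\big(\Phi(z,b)-\Phi(z,a)\big).$$
We will show that the distributional divergence of $W$ in $(z,t)$ is nonnegative.

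Let $\Sigma$ be the set of $(z,t)$ for which $t$ is a critical value of $v(z,\cdot)$. Off $\Sigma$, the endpoints of the chords are locally analytic in $(z,t)$. Each endpoint $e$ satisfies $\nabla_{z,t}\,e=(-\nabla_zv,1)/v_s$. By the chain rule,
$$\operatorname{div}_{z,t}\Phi(z,e(z,t))=2\Delta_zv-\frac{2\langle\nabla_zv_s,\nabla_zv\rangle}{v_s}+\frac{2\langle\nabla_zv,\nabla_zv_s\rangle+2v_sv_{ss}}{v_s}=2H(t).$$
This is the same at both endpoints, so $\Phi(z,b)-\Phi(z,a)$ is divergence-free.

Put $\alpha=v_s(z,a)>0$ and $\gamma=-v_s(z,b)>0$. Let $g_a,g_b$ be the values of $\nabla_zv$ at the two endpoints. Then
$$\nabla_{z,t}(a+b)=\Big(\frac{g_b}{\gamma}-\frac{g_a}{\alpha},\ \frac1\alpha-\frac1\gamma\Big).\tag{14}$$
Take the inner product with
$$\Phi(z,b)-\Phi(z,a)=\big(2(g_b-g_a),\ |g_b|^2-|g_a|^2+\gamma^2-\alpha^2\big).$$
It follows that, off $\Sigma$, the divergence of $W$ equals
$$D=\sum_{\text{chords}}\vartheta'(a+b)\Big(\frac1\alpha+\frac1\gamma\Big)\big(|g_b-g_a|^2+(\gamma-\alpha)^2\big)\ \ge0.\tag{15}$$

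### 8.3. The jumps of the field

Restrict to $\delta<t<h-\delta$ for a small $\delta>0$. The set $\{\delta<v<h-\delta\}$ is a union of components of a bounded semianalytic set. Hence $\min(\max(v,\delta),h-\delta)$ is globally subanalytic, and so are $\Sigma$ and $W$ on this slab.

By Lemma 9.2, the number of chords is bounded, so $W$ is bounded. Also, on coordinate lines each component of $W$ has a bounded number of monotone pieces. Since $W$ vanishes for large $|z|$, it has bounded variation.

Apply Lemma 9.2 in the variables $(z,t,s)$ to the set $\{v(z,s)=t\}$ and its subset where $v_s=0$. Over each $z$ the set $\Sigma$ is finite. So, apart from a set of dimension at most $d-2$, it consists of finitely many $C^1$ graphs $t=\ell(z)$ over open sets. Over each graph, the solutions of $v(z,s)=\ell(z)$ are finitely many $C^1$ functions of $z$.

By Lemma 9.3, $\operatorname{div}W$ is the sum of $D\,dz\,dt$ and the measures
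$$\langle W^+-W^-,\mathbf n\rangle\,dz,\qquad\mathbf n=(-\nabla\ell,1),$$
on these graphs. Here $W^\pm$ are the limits from above and from below in $t$.

Fix a point $(z,\ell(z))$ of such a graph, and set
$$\varphi(s)=|\nabla v(z,s)-(\nabla\ell(z),0)|^2\ge0.$$
Then $\langle\Phi(z,s),\mathbf n\rangle=\varphi(s)-|\nabla\ell|^2$, and the constant cancels between the endpoints of a chord. If a solution $s(z)$ has $v_s=0$, differentiating $v(z,s(z))=\ell(z)$ gives $\nabla_zv=\nabla\ell$. So $\varphi$ vanishes at every such solution.

As $t\downarrow\ell(z)$, the chords converge to the components of $\{v(z,\cdot)>\ell(z)\}$. As $t\uparrow\ell(z)$, they converge to the components $[a,b]$ of $\{v(z,\cdot)\ge\ell(z)\}$. A component with $a=b$ contributes nothing to the jump.

Any other component is cut into chords by solutions $a=s_0<\dots<s_j=b$. The interior solutions are local minima of $v(z,\cdot)$, so $\varphi$ vanishes at them. The contribution of this component to $\langle W^+-W^-,\mathbf n\rangle$ is therefore
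$$\begin{aligned}
&\sum_{i=1}^j\vartheta(s_{i-1}+s_i)\big(\varphi(s_i)-\varphi(s_{i-1})\big)-\vartheta(a+b)\big(\varphi(b)-\varphi(a)\big)\\
&\qquad=\varphi(a)\big[\vartheta(a+b)-\vartheta(a+s_1)\big]+\varphi(b)\big[\vartheta(s_{j-1}+b)-\vartheta(a+b)\big].
\end{aligned}$$
This is nonnegative because $\vartheta$ is increasing. We conclude that $\operatorname{div}W\ge D\,dz\,dt$ as measures.

### 8.4. Symmetry

Choose $\chi_\delta\in C_c^\infty(\delta,h-\delta)$ with values in $[0,1]$, equal to one on $[2\delta,h-2\delta]$, and with $|\chi_\delta'|\le2/\delta$. The last component $W_d$ of $W$ satisfies
$$|W_d(z,t)|\le\frac\pi2\sum_{s:\,v(z,s)=t}|\nabla v(z,s)|^2.$$
Test the divergence inequality with $\chi_\delta(t)$ and substitute $t=v(z,s)$. This gives
$$\int\chi_\delta D\,dz\,dt\le-\int\chi_\delta'W_d\,dz\,dt\le\frac\pi2\int|\chi_\delta'(v)|\,|\nabla v|^3\,dx.$$
The right side is at most $2\pi$ times the integral in (13) restricted to $\{\min(v,h-v)\le2\delta\}$. It tends to zero as $\delta\to0$. Hence $D=0$ off $\Sigma$.

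Take a point off $\Sigma$ with at least one chord. Near it, (15) gives $g_a=g_b$ and $\alpha=\gamma$. By (14), $a+b$ equals a constant $2s_*$ there. Thus $\psi(z,s)=\psi(z,2s_*-s)$ on a nonempty open set, and by analyticity on all of $\mathbb R^d$.

The direction was arbitrary, so $\psi$ has a hyperplane of symmetry normal to every direction. All these hyperplanes contain the barycenter of the bounded open set $\{\psi>\frac12\max\psi\}$. Reflections generate the orthogonal group, so $\psi$ is radial about that point. ∎

## 9. Some tools from analysis

**Lemma 9.1 (Elliptic regularity).** *Let $L$ be a scalar elliptic operator of order four with constant real coefficients.*

*(a) (Taylor, 1981, Chapter XI.) If $Lu\in W^{l,q}_{\rm loc}$ with $l\in\mathbb Z$ and $1<q<\infty$, then $u\in W^{l+4,q}_{\rm loc}$.*

*(b) (Morrey, 1958.) A smooth solution of $Lu=\mathcal F(u,\nabla u,\nabla^2u,\nabla^3u)$ is analytic if $\mathcal F$ is analytic near the values taken by its arguments.*

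**Lemma 9.2 (Subanalytic sets; van den Dries & Miller, 1996).** *Globally subanalytic sets include the bounded semianalytic sets, and are closed under Boolean operations, products and projections. Each has finitely many connected components, which are globally subanalytic. In a globally subanalytic family, the number of components is uniformly bounded. Finitely many such sets admit a compatible cylindrical decomposition into finitely many $C^1$ cells.*

**Lemma 9.3 (Jump formula; Ambrosio et al., 2000, Chapter 3).** *Let $W$ be a vector field of bounded variation on an open subset of $\mathbb R^d$. Suppose that $W$ is $C^1$ outside a relatively closed set consisting of finitely many disjoint $C^1$ hypersurfaces and an $\mathcal H^{d-1}$-null set. Then $\operatorname{div}W$ is the sum of its pointwise divergence and the jumps of its normal traces across the hypersurfaces.*
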